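# Optimal Hard Churn over the Launch Cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier is replaced many times, and every replacement changes some predictions. Existing guarantees for churn reduction concern a single update, and the one for distillation replaces disagreement by a soft divergence. We study hard churn over a whole sequence of updates, under arbitrary concept drift, against the best sequence of models chosen in hindsight. For every class of finite Natarajan dimension, we show that the optimal competitive ratio equals that of the same problem on a single input with fully observed costs. It is $2$ for binary labels and $(1+o(1))\ln m$ for $m$ labels. The class affects only an additive overhead, which we determine up to logarithms. When the drifting binary Bayes classifier stays in the class, a form of distillation tracks it at a near-optimal rate with essentially no more churn than the Bayes classifier itself. Learners confined to the class can achieve neither guarantee.

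## 1 Introduction

Models in production are retrained as data arrives and as the world changes. Each new version disagrees with its predecessor on some inputs. These disagreements, called *churn*, must be evaluated by people and absorbed by downstream systems (Milani Fard et al., 2016). Some churn is necessary, because the right answers change. The question is how much of the rest can be avoided without giving up accuracy.

Jiang et al. (2022) showed that distilling from the deployed model solves a churn-constrained learning problem. Their guarantee covers one update, a fixed distribution and a convex class. It also measures churn by a divergence between scores, although the quantity they would prefer, and the one in their experiments, is the fraction of changed predictions.

We treat that quantity over the whole launch cycle, with no convexity and no assumption on how the labels drift. A cheap update today can force an expensive one tomorrow, so we compare with the best *schedule* of models in hindsight. General results on online optimization suggest a competitive ratio that grows with the size of the model. We show that the size does not matter.

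Our contributions are the following.

- **An exact equivalence.** Up to an arbitrarily small slack, the attainable trade-offs between risk and hard churn are those of a metrical task system on the $m$ labels (Theorem 4). If $d$ is the dimension and $\beta$ the price of churn, the statistical overhead is $\tilde\Theta(d/\beta)$ per round.
- **The binary frontier.** A factor $a$ on excess risk and a factor $b$ on churn are attainable if $1/a+1/b<1$, and are not if $1/a+1/b>1$ (Theorem 5).
- **No unnecessary churn.** Suppose the binary Bayes classifier stays in the class and has unknown total churn $P$ over $T$ rounds. Under arbitrary label noise, we obtain churn $(1+\delta)P+\delta$ and excess risk $\tilde O(\sqrt{dT(P+1)})$ (Theorem 6).
- **A separation.** Every method that deploys a linear classifier loses a factor $\Omega(\sqrt d)$ in churn. For proper learners and stochastic ensembles, the loss is unbounded already in VC dimension one (Propositions 7 and 8).

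## 2 Related Works

**Prediction churn.** Single updates are treated by the anchor loss (Milani Fard et al., 2016), constrained optimization (Cotter et al., 2019) and distillation (Jiang et al., 2022). Recent work certifies that a given update is safe (Balachandran, 2026; Benyamine et al., 2027). These works do not compare total churn with that of an optimal schedule.

**Switching costs.** Metrical task systems are due to Borodin et al. (1992). On $N$ states, the optimal randomized ratio is $O(\log^2N)$, which is tight in the worst case (Bubeck et al., 2021; 2023). Taking a net of models as the states gives $\tilde O(d^2)$, and requires exact risks. For convex problems in $d$ dimensions the ratio is $\Theta(d)$ (Sellke, 2020; Christianson, 2026). Regret bounds with switching costs (Daniely & Mansour, 2019; Mhaisen & Iosifidis, 2026) limit movement only to the order of the regret. The two-state trade-off behind Theorem 5 is essentially that of Blum et al. (2000) and Blum & Burch (2000). What is new is that it holds for every VC class, from samples.

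**Concept drift.** The square-root rate for a noiseless drifting target goes back to Helmbold & Long (1994). Hanneke et al. (2015) adapt to unknown drift, and Ma et al. (2026) allow Massart noise. These works do not control the learner's churn.

**Techniques.** Acting on forecasts that pass suitable tests is the idea of loss outcome indistinguishability (Gopalan et al., 2023). Our forecasts are built in the manner of defensive forecasting (Vovk et al., 2005; Foster & Hart, 2021). Our tracker combines Fixed Share (Herbster & Warmuth, 1998), chaining (Gaillard & Gerchinovitz, 2015) and a constraint reduction in the style of Cutkosky & Orabona (2018).

## 3 Distillation for Controlling Hard Churn

Let $\mathcal X$ be an instance space, taken countable to avoid questions of measurability. Let $\mu$ be an unknown distribution on it, and $\mathcal H$ a class of maps $\mathcal X\to[m]$ with Natarajan dimension $d\ge1$. For $m=2$ this is the VC dimension. We write $\Delta_m$ for the simplex and $e_j$ for its vertices.

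An arbitrary sequence of class probabilities $p_t:\mathcal X\to\Delta_m$ is fixed in advance. The learner is given a base classifier $g$. In round $t$ it deploys $\hat h_t:\mathcal X\to[m]$, which need not lie in $\mathcal H$. It then sees one example $x_t\sim\mu$, $y_t\sim p_t(x_t)$. Appendix B covers batches and changing marginals.

Let $R_t$ be the 0-1 risk in round $t$ and $R_t^*$ the Bayes risk. Changing label $i$ to $j$ costs $\kappa(i,j)$, where $\kappa$ is a metric with nonzero values at least one. The default is hard churn, $\kappa(i,j)=\mathbf 1(i\ne j)$. The excess risk and churn of a schedule $h=(h_1,\dots,h_T)$, with $h_0=g$, are
$$L(h)=\sum_{t=1}^T\big(R_t(h_t)-R_t^*\big),\qquad C(h)=\sum_{t=1}^T\mathbf E_{x\sim\mu}\,\kappa\big(h_{t-1}(x),h_t(x)\big).$$

Churn has a price $\beta$: changing every prediction costs as much as $\beta$ mistakes. We seek learners that satisfy, for all $g$, $\mu$, $(p_t)$, $T$ and $h\in\mathcal H^T$,
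$$\mathbf E\big[L(\hat h)+\beta C(\hat h)\big]\le a\,L(h)+b\,\beta\,C(h)+A\beta+rT. \tag{1}$$
A pair $a,b\ge1$ is **attainable** for $\mathcal H$ if (1) can be achieved for each $\beta\ge2$, with $A$ fixed and overhead $r\to0$ as $\beta\to\infty$. The **optimal ratio** is the infimum of $\rho$ such that $(\rho,\rho)$ is attainable.

### 3.1 Reduction to a Single Input

The **label problem** is the metrical task system on $([m],\kappa)$. An algorithm starts at a label $j_0$. In each step it sees a task $\tau_t\in\mathbb R_+^m$ and then chooses a label $j_t$. It is **$(a,b)$-competitive with constant $A$** if, for every start, every fixed task sequence and all labels $k_t$ with $k_0=j_0$,
$$\mathbf E\sum_t\big[\tau_t(j_t)+\kappa(j_{t-1},j_t)\big]\le a\sum_t\tau_t(k_t)+b\sum_t\kappa(k_{t-1},k_t)+A. \tag{2}$$

We would like to run such an algorithm separately at each input. The true costs are unavailable, since most inputs are never observed. We therefore run it on *proxy* costs, which need only be indistinguishable from the true ones as far as (2) is concerned.

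The proxies are corrected by a **tracker**, an online learner that ignores churn. In round $t$ it outputs $u_t:\mathcal X\to\Delta_m$. It then receives a fresh $x_t\sim\mu$ and a loss $z_t\in[-1,1]^m$, which may depend on $x_t$, the past and fresh randomness. Its regret against a fixed schedule is
$$\mathrm{Reg}(h)=\mathbf E\sum_t\langle z_t,\;u_t(x_t)-e_{h_t(x_t)}\rangle .$$

For $v\in[0,1]^m$, let $s(v)$ be the first index of a smallest coordinate, and let $\tau(v)=(v-v_{s(v)}\mathbf 1)/\beta$.

> **Algorithm 1: Churn reduction by proxy costs**
>
> **Inputs:** $g$, $\beta$, a tracker, and an algorithm $M$ satisfying (2).
>
> Draw the coins $\omega$ of $M$ once. Set $N=\lceil4a^2m\beta^2\rceil$ and $\theta=\sqrt{m/N}/(2a)$. In round $t$:
>
> 1. Obtain $u_t$ from the tracker.
> 2. For each $x$, let $q_t(x,v)\in\Delta_m$ be the law of the $t$-th label of $M$, started at $g(x)$, on the tasks $\tau(v_1(x)),\dots,\tau(v_{t-1}(x)),\tau(v)$. Put
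> $$F_{t,x}(v)=q_t(x,v)+(a-1)e_{s(v)}-a\,u_t(x).$$
> 3. For each $x$, let $v^1=0$ and let $v^{i+1}$ be the projection of $v^i+\theta F_{t,x}(v^i)$ onto $[0,1]^m$. Draw one uniform $I_t\in[N]$ and set $v_t(x)=v^{I_t}$.
> 4. Deploy $\hat h_t(x)$, the $t$-th label of $M$ with coins $\omega$ on $\tau(v_1(x)),\dots,\tau(v_t(x))$.
> 5. Give the tracker $x_t$ and $z_t=\mathbf 1-e_{y_t}-v_t(x_t)$.

**Proposition 1.** *Let $s_t(x)=s(v_t(x))$. For every schedule $h$, Algorithm 1 satisfies*
$$\mathbf E\Big[\sum_t\big(R_t(\hat h_t)-R_t(s_t)\big)+\beta C(\hat h)\Big]\le a\,\mathbf E\sum_t\big(R_t(h_t)-R_t(s_t)\big)+b\beta C(h)+A\beta+\frac T\beta+a\,\mathrm{Reg}(h).$$
*The same holds with $R_t^*$ in place of $R_t(s_t)$.*

The first form is the stronger one. It applies the factor $a$ only to the gap between the schedule and classifiers that the learner itself produces, however far these are from the Bayes risk.

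### 3.2 Distillation-based Approach

For labels $\pm1$ and hard churn the method has a closed form. Identify $u_t(x)$ with its mean in $[-1,1]$. We allow prices $\beta_t>0$ that depend on earlier examples.

> **Algorithm 2: Distillation with hysteresis**
>
> **Inputs:** $g$, $a>1$, prices $\beta_t$, a tracker.
>
> Set $f_0=g$ and draw one uniform $U\in(-1,1)$. In round $t$, with $\lambda_t=(a-1)/\beta_t$:
>
> 1. Let $\tilde f_t(x)$ be the point of $[\,a u_t(x)-(a-1),\;a u_t(x)+(a-1)\,]$ closest to $f_{t-1}(x)$.
> 2. Let $v_t(x)$ be $(\tilde f_t(x)-f_{t-1}(x))/\lambda_t$ clipped to $[-1,1]$. Set $f_t=f_{t-1}+\lambda_tv_t$.
> 3. Deploy $\hat h_t(x)=\operatorname{sign}(f_t(x)-U)$.
> 4. Train the tracker on the label $\tilde y_t=y_t-v_t(x_t)$, that is, on the loss $z_t(j)=-j\tilde y_t/2$.

The interval in Step 1 contains $u_t(x)$, so $f_t$ stays in $[-1,1]$. Step 4 is a selective distillation. The label is shifted toward the teacher $f_{t-1}$, but only where the tracker contradicts the teacher strongly.

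**Proposition 2.** *Let $b=a/(a-1)$. For every schedule $h$, Algorithm 2 satisfies*
$$\mathbf E\Big[\sum_t\frac{R_t(\hat h_t)-R_t^*}{\beta_t}+C(\hat h)\Big]\le b\,C(h)+a\,\mathbf E\sum_t\frac{R_t(h_t)-R_t^*+\tfrac12\tilde y_t\big(h_t(x_t)-u_t(x_t)\big)}{\beta_t}.$$
*For a constant price, $\mathbf E[L(\hat h)+\beta C(\hat h)]\le aL(h)+b\beta C(h)+a\,\mathrm{Reg}(h)$.*

### 3.3 The Tracker

The regret must be absorbed by the churn of the comparator. The next result allows this with no condition on the noise.

**Theorem 3.** *For every $n>0$ there is a tracker, knowing only $\mathcal H$ and $n$, such that for all $\mu$, $T$ and $h\in\mathcal H^T$,*
$$\mathrm{Reg}(h)\le n\,(P(h)+3)+O\Big(\frac{T\,d\log^3(m(n+2))}{n}\Big),$$
*where $P(h)=\sum_{t=2}^T\mu(h_t\ne h_{t-1})\le C(h)$.*

## 4 Theoretical Guarantees

### 4.1 Optimality Guarantees

Our main result says that learning a whole class from samples is as competitive as labeling one input with known costs.

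**Theorem 4.** *Let $a,b\ge1$.*

1. **Achievability.** *Suppose the label problem has an $(a,b)$-competitive algorithm with constant $A$. Then for all $\delta\in(0,1]$ and $\beta\ge2$, a learner satisfies (1) with the pair $(a,b+\delta)$, the constant $A+3\delta$, and*
$$r=O\Big(\frac{a^2\,d\log^3(m\beta)}{\delta\beta}\Big).$$
2. **Converse.** *Suppose $\mathcal H$ takes all $m$ labels at some input. If $(a,b)$ is attainable for $\mathcal H$, then the label problem has an $(a,b)$-competitive algorithm.*
3. **Overhead.** *For hard churn and $\beta\ge d\ge2$, every learner satisfying (1) has $r\ge(d-1)/(144\,b\beta)$.*

For such classes, the optimal ratio is therefore exactly the randomized competitive ratio of $([m],\kappa)$. For hard churn it lies between $H_m$ and $H_m+O(\sqrt{\log m})$, where $H_m$ is the harmonic number (Borodin et al., 1992; Irani & Seiden, 1998). For every $\kappa$ it is $O(\log^2m)$ (Bubeck et al., 2021). With two labels we obtain the whole frontier.

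**Theorem 5.** *Let $\mathcal H$ be a binary class with $1\le d<\infty$, under hard churn. Then $(a,b)$ is attainable if $1/a+1/b<1$, and is not attainable if $1/a+1/b>1$. In particular, the optimal ratio is $2$.*

When $\mathcal H$ contains the Bayes classifiers, a large $a$ costs little, so $b$ can approach one. The price can also be tuned automatically.

**Theorem 6 (No unnecessary churn).** *Let $m=2$ and $\delta\in(0,1]$, under hard churn. There is a learner, knowing only $\mathcal H$, $g$, $T$ and $\delta$, with the following property. If each $p_t$ has a Bayes classifier $h_t^*\in\mathcal H$, and $P=C(h^*)$, then*
$$\mathbf E\,C(\hat h)\le(1+\delta)P+\delta,\qquad \mathbf E\,L(\hat h)=O\Big(\delta^{-2}\sqrt{dT(P+1)}\,\log^2(2T)\Big).$$

The noise may change arbitrarily between rounds and may approach $1/2$. Excess risk of order $\sqrt{dTP}$ is unavoidable in the worst case, even without noise and with unlimited churn (Appendix A.4). For fixed $\delta$, matching the churn of the Bayes classifier thus costs at most logarithmic factors in the rate.

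### 4.2 Advantage over Retraining within the Class

Call a learner *proper* if every $\hat h_t$ lies in $\mathcal H$. This includes training one model of a fixed architecture by distillation or by the anchor loss, with any rule for the hyperparameters.

**Proposition 7.** *Let $\mathcal H$ be the homogeneous linear classifiers on a suitable finite subset of $\mathbb R^{d+1}$. If proper learners attain $(a,b)$, then $b\ge\sqrt d/36$. This holds even if they see $p_t$ before choosing $\hat h_t$.*

**Proposition 8.** *Let $\mathcal H$ be the singletons on $N\ge2$ points, a class of VC dimension one. An attainable pair has $b\ge(H_N-1)/4$ in each of two cases:*

1. *the learners satisfy $\mathbf E\hat h_t\in\operatorname{co}(\mathcal H)$, as proper learners and stochastic ensembles do;*
2. *the learners are arbitrary, but $R_t^*$ is replaced by $\min_{h\in\mathcal H}R_t(h)$ in the definition of $L$.*

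In Proposition 7 and in the first case above, the hard instances have their Bayes classifiers in $\mathcal H$. Our learner has churn factor $1+\delta$ on them. The second case explains why (1) does not measure excess risk from the best model in the class.

**Conclusion:** Over a launch cycle, the optimal competitive ratio for hard churn depends only on the labels, and reaching it can require leaving the model class. Our guarantees hold in expectation, for drift that does not react to the learner. The overhead bounds differ by a cubed logarithm. The tracker of Theorem 3 takes time exponential in $d$, though other online learners can replace it at a slower rate (Appendix B). Evaluating $\hat h_t$ at a new input requires the tracker's earlier outputs. We report no experiments.

## A Proofs

### A.1 Proof of Proposition 1

Let $c_t(x)=\mathbf 1-p_t(x)\in[0,1]^m$ be the true cost vector. Fix $x$, drop it from the notation, and write $q_t=q_t(x,v_t)$.

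We have $\|F_t(v)\|_2\le2a$. For every $c\in[0,1]^m$, the projection in Step 3 therefore gives
$$\|v^{i+1}-c\|^2\le\|v^i-c\|^2-2\theta\langle c-v^i,F_t(v^i)\rangle+4a^2\theta^2 .$$
Summing over $i$ with $c=c_t$, conditionally on the past,
$$\mathbf E_{I_t}\langle c_t-v_t,F_t(v_t)\rangle\le\frac{m}{2\theta N}+2a^2\theta=2a\sqrt{m/N}\le1/\beta. \tag{3}$$

The coins $\omega$ are used only in Step 4, so the proxies are independent of them. Condition on the proxies, apply (2) with $k_t=h_t(x)$, and multiply by $\beta$. With $G_t=q_t+(a-1)e_{s_t}-ae_{h_t}$, the result is
$$\sum_t\langle v_t,G_t\rangle+\beta\,\mathbf E_\omega\sum_t\kappa(\hat h_{t-1},\hat h_t)\le b\beta\sum_t\kappa(h_{t-1},h_t)+A\beta. \tag{4}$$

Since $G_t=F_t(v_t)+a(u_t-e_{h_t})$,
$$\langle c_t,G_t\rangle=\langle v_t,G_t\rangle+\langle c_t-v_t,F_t(v_t)\rangle+a\langle c_t-v_t,u_t-e_{h_t}\rangle. \tag{5}$$
Sum (5) over $t$, and take expectations over the algorithm and $x\sim\mu$. The left side becomes
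$$\mathbf E\sum_t\big[R_t(\hat h_t)+(a-1)R_t(s_t)-aR_t(h_t)\big].$$
The first two terms on the right are bounded by (4) and (3). Given the past, $I_t$ and $x_t$, the loss $z_t$ has mean $c_t(x_t)-v_t(x_t)$, so the last term becomes $a\,\mathrm{Reg}(h)$. This proves the first claim. The second follows from $a\ge1$ and $R_t(s_t)\ge R_t^*$. ∎

### A.2 Proof of Proposition 2

Fix $x$ and $t$, and let $\eta=\mathbf E[y_t\mid x_t=x]$. Write $\tilde f=au-(a-1)\sigma$ with $|\sigma|\le1$. We use two facts.

- If $v\ne0$, then $\tilde f$ is an endpoint of the interval and $\sigma=\operatorname{sign}v$. Hence $v\sigma=|v|$ always.
- If $f\ne\tilde f$, then $v=\operatorname{sign}(\tilde f-f)$. Hence $(\eta-v)(\tilde f-f)\le0$ always.

Together they give
$$-\eta f\le-(\eta-v)\tilde f-vf\le-a(\eta-v)u+(a-1)(|\eta|-|v|)-vf .$$
Rearranging,
$$(|\eta|-\eta f)+(a-1)|v|\le a(|\eta|-\eta h)+a(\eta-v)(h-u)+v(ah-f). \tag{6}$$

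Write $\Delta f_t=f_t-f_{t-1}$, so that $v_t/\beta_t=\Delta f_t/(a-1)$. Since $f_0=h_0\in\{\pm1\}$, summation by parts gives
$$\sum_t h_t\Delta f_t\le|f_T|-1+\sum_t|\Delta h_t|,\qquad \sum_t f_t\Delta f_t\ge\frac{f_T^2-1}2\ge|f_T|-1 .$$
Therefore $\sum_t(ah_t-f_t)\Delta f_t\le a\sum_t|\Delta h_t|$.

Divide (6) by $2\beta_t$, sum over $t$ and take expectations. Over the draw of $U$, the label $\hat h_t(x)$ has mean $f_t(x)$ and changes with probability $|\Delta f_t(x)|/2$. Its excess risk at $x$ is $(|\eta|-\eta f)/2$. Finally, $\tilde y_t$ has conditional mean $\eta-v$. Substituting these gives the claim. ∎

### A.3 Proof of Theorem 3

The bound $\mathrm{Reg}\le2T$ handles $n<2$. After rounding down, we may assume that $n\ge2$ is an integer. Put
$$\Lambda=2d\ln(2nm^2)+\ln(8n),\qquad \ell=\log_2(2n),\qquad\gamma_0=8\Lambda\ell/n .$$
If $\gamma_0>1/2$, the bound $2T$ again suffices. Otherwise choose $\gamma=2^{-K}\in[\gamma_0,2\gamma_0)$. Then $1/n\le\gamma\le1/2$ and $K+1\le\ell$. Let $r_k=2^{-k}$ and $P=P(h)$.

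**A finite cover.** The tracker predicts arbitrarily for $n$ rounds, at cost at most $2n$. Let $\rho(f,f')=\mu(f\ne f')$, and let $\hat\rho$ be its empirical version on these $n$ inputs. We use two standard results.

- The class $\mathcal H$ has at most $(Nm^2)^d$ restrictions to any $N$ points (Shalev-Shwartz & Ben-David, 2014, Lemma 29.4).
- For a family of sets with growth function $\Pi$, each of the events $\{\exists S:\mu(S)-\hat\mu(S)>\sqrt{\gamma\mu(S)}\}$ and $\{\exists S:\hat\mu(S)-\mu(S)>\sqrt{\gamma\hat\mu(S)}\}$ has probability at most $4\Pi(2n)e^{-n\gamma/4}$ (Boucheron et al., 2005, Theorem 5.1).

Apply them to the sets $\{f\ne f'\}$. Except with probability $8(2nm^2)^{2d}e^{-\Lambda}=1/n\le\gamma$,
$$\rho\le2\hat\rho+\gamma\quad\text{and}\quad\hat\rho\le2\rho+\gamma\quad\text{on }\mathcal H\times\mathcal H. \tag{7}$$
Failure costs at most $2\gamma T$. From now on, condition on initial inputs satisfying (7) and consider $t>n$. Let $\mathcal F\subseteq\mathcal H$ contain one representative of each restriction to these inputs.

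**Fixed Share.** With $N$ experts, losses $l_t$, rate $\theta$ and share $\alpha$, start from the uniform $\pi$ and update
$$\pi_{t+1}=(1-\alpha)\,\pi_te^{-\theta l_t}/Z_t+\alpha/N,\qquad Z_t=\langle\pi_t,e^{-\theta l_t}\rangle .$$
If $\theta|l_t|\le1$, then every expert sequence $(i_t)$ with $S$ switches satisfies
$$\sum_t\big(\langle\pi_t,l_t\rangle-l_t(i_t)\big)\le\frac{(S+1)\ln(N/\alpha)-T\ln(1-\alpha)}\theta+\theta\sum_t\langle\pi_t,l_t^2\rangle. \tag{8}$$
Indeed, $\pi_{t+1}(i_{t+1})$ is at least $\pi_t(i_t)e^{-\theta l_t(i_t)}/Z_t$ times $1-\alpha$ if there is no switch, and times $\alpha/N$ otherwise. Take logarithms, sum, and use $\ln Z_t\le-\theta\langle\pi_t,l_t\rangle+\theta^2\langle\pi_t,l_t^2\rangle$.

**The algorithm.** Level $0$ has the experts $x\mapsto e_{f(x)}$ for $f\in\mathcal F$. Level $k\in[K]$ has the experts $x\mapsto e_{f(x)}-e_{f'(x)}$ for $f,f'\in\mathcal F$ with $\hat\rho(f,f')\le7r_k$. Each level runs Fixed Share with $\theta_k=\gamma/(2r_k)\le1/2$ and $\alpha=\gamma^2$.

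Let $w_t(x)$ be the sum over levels of the weighted average expert. Its coordinates sum to one. Output its normalized positive part, $u_t(x)=w_t(x)_+/\|w_t(x)_+\|_1$.

On receiving $(x_t,z_t)$, abbreviate $w=w_t(x_t)$, $u=u_t(x_t)$ and $\zeta=z_t-\langle z_t,u\rangle\mathbf 1$. Define
$$\tilde z_t(i)=\begin{cases}\zeta(i)&\text{if }w(i)\ge0,\\ \min\{\zeta(i),0\}&\text{otherwise.}\end{cases}$$
Give each expert $\psi$ the loss $\langle\tilde z_t,\psi(x_t)\rangle$. The entries of $\tilde z_t$ lie in an interval of length $2$ containing $0$, so these losses lie in $[-2,2]$.

Since $\langle\zeta,w_+\rangle=0$, we have $\langle\tilde z_t,w\rangle\ge0$. Also $\tilde z_t\le\zeta$. Hence, for every $j$,
$$\langle z_t,u-e_j\rangle=-\zeta(j)\le\langle\tilde z_t,w-e_j\rangle. \tag{9}$$

**Decomposing the comparator.** For each $k$, define a lazy copy $h^k$ of $h$. It starts at $h_{n+1}$ and is reset to $h_t$ whenever its $\rho$-distance from $h_t$ exceeds $r_k$. There are at most $P/r_k$ resets. Let $f_t^k\in\mathcal F$ represent $h_t^k$.

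For $k\ge1$ we have $\rho(h_t^k,h_t^{k-1})\le3r_k$, so (7) gives $\hat\rho(f_t^k,f_t^{k-1})\le7r_k$. Thus
$$e_{f_t^K}=e_{f_t^0}+\sum_{k=1}^K\big(e_{f_t^k}-e_{f_t^{k-1}}\big)$$
uses one expert from each level, with at most $2P/r_k$ switches at level $k$.

**The regret.** By (7), an expert of level $k$ is nonzero with probability at most $15r_k$. The weights are chosen before $x_t$, so $\mathbf E\langle\pi_t,l_t^2\rangle\le60r_k$. Also $\ln(N/\alpha)\le2\Lambda$ and $-\ln(1-\alpha)\le2\gamma^2$. By (8), each level has expected regret at most
$$8\Lambda(P+1)/\gamma+34\gamma T .$$
The sum over levels is at most $n(P+1)+34\ell\gamma T$.

Finally, $\rho(f_t^K,h_t)\le2\gamma$, so replacing $f_t^K$ by $h_t$ costs at most $4\gamma T$. Using (9), and adding the initial rounds and the failure event,
$$\mathrm{Reg}(h)\le n(P+3)+40\ell\gamma T\le n(P+3)+640\,\Lambda\ell^2\,T/n .\qquad∎$$

### A.4 Proof of Theorem 4

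**Achievability.** Combine Proposition 1 with Theorem 3 for $n=\delta\beta/a$.

**Converse.** Put all mass on an input $x_0$ at which $\mathcal H$ takes every label, and let $g(x_0)=j_0$. We turn the learner for price $\beta$ into an algorithm for the label problem.

Given a task $\tau$, let $\tau'=\tau-(\min_j\tau(j))\mathbf 1$, and let $\bar\tau'$ be its average coordinate. Simulate the learner for $N=\max\{1,\lceil m\beta\|\tau'\|_\infty\rceil\}$ rounds with labels drawn from
$$p(j)=\frac1m+\frac\beta N\big(\bar\tau'-\tau'(j)\big).$$
This is a probability vector, under which label $j$ has excess risk $\beta\tau'(j)/N$. Serve the task with the cheapest label that the learner deployed in these rounds.

For the tasks $\tau'_t$, the total service cost is at most $L(\hat h)/\beta$. By the triangle inequality, the movement is at most $C(\hat h)$. Any label sequence $(k_t)$ is realized by a schedule that is constant on each block. Divide (1) by $\beta$, restore the subtracted minima, and use $a\ge1$. We obtain (2) with the additional error
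$$r\sum_t\big(m\|\tau_t'\|_\infty+1/\beta\big).$$
For each fixed task sequence, this tends to zero as $\beta\to\infty$.

Let $Q_\beta$ map each finite task sequence to the law of the last label chosen. The expected cost is at least
$$\sum_t\Big[\langle\tau_t,Q_\beta(\tau_{\le t})\rangle+W_\kappa\big(Q_\beta(\tau_{<t}),Q_\beta(\tau_{\le t})\big)\Big],$$
where $W_\kappa$ is the transport distance. This expression is continuous in $Q_\beta$ for the product topology. By Tychonoff's theorem, $Q_\beta$ has a cluster point $Q$ as $\beta\to\infty$. For $Q$, the expression is bounded by the right side of (2) on every task sequence. The algorithm that moves along optimal couplings of consecutive values of $Q$ has exactly this expected cost.

**Overhead.** The construction follows Helmbold & Long (1994). Take $d$ Natarajan-shattered inputs and an integer $B\ge d$. Give $d-1$ of the inputs mass $1/(2B)$ each, for a total of $\nu=(d-1)/(2B)$. The last input has the remaining mass and a fixed witnessing label.

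Every $B$ rounds, redraw the label of each light input uniformly from its two witnessing labels. There is no noise. In any round, a given light input is still unseen in the current block with probability at least $1/2$. The learner's expected excess risk is therefore at least $\nu/4$ per round.

The true labelings form a schedule in $\mathcal H$ with zero excess risk and churn at most $\nu$ per block, apart from the first move. Take $B=\lceil8b\beta\rceil$, average (1) over the labelings, and let $T\to\infty$:
$$r\ge\frac\nu4-\frac{b\beta\nu}B\ge\frac\nu8\ge\frac{d-1}{144\,b\beta}.\qquad∎$$

For general $B$, the instance has churn at most $1+P_0$ with $P_0=T\nu/B$. It forces excess risk $T\nu/4=\Omega(\sqrt{dTP_0})$ on every learner. This is the lower bound quoted after Theorem 6.

### A.5 Proof of Theorem 5

If $1/a+1/b<1$, then $b>a/(a-1)$. Apply Proposition 2 and Theorem 3 with $n=\delta\beta/a$ and $\delta=b-a/(a-1)$.

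Now suppose that $1/a+1/b>1$ and that $(a,b)$ is attainable. Choose $\theta\in(0,1)$ with $1+\theta a/b>a$, and let $M=\lceil b\beta/a\rceil$. Put all mass on an input where $\mathcal H$ takes both labels.

We construct deterministic labels $y_t\in\{\pm1\}$. The learner's mean prediction $f_t$ is determined by $y_1,\dots,y_{t-1}$. Starting from $w_0=0$, set $y_t=+1$ if $f_t\le\theta w_{t-1}/M$, and $y_t=-1$ otherwise. Let $w_t$ be $w_{t-1}+y_t$ clipped to $[-M,M]$. Call a round *active* if $w_t\ne w_{t-1}$, and let $N$ count the active rounds.

**The learner's errors.** We always have $y_tf_t\le\theta y_tw_{t-1}/M$. An inactive round thus has expected error at least $(1-\theta)/2$. Over active rounds, $\sum y_tw_{t-1}=(w_T^2-N)/2\le M^2/2$. Hence
$$\mathbf E L(\hat h)\ge N/2-M/4+(1-\theta)(T-N)/2 .$$

**The learner's churn.** Consider a maximal run of equal labels with $k$ active rounds. From its first round to the first round of the next run, $f$ changes by at least $\theta k/M$. The last run has at most $2M$ active rounds. Hence $\mathbf E C(\hat h)\ge\theta(N-2M)/(2M)$.

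**The comparator.** Charge $1$ per error and $M$ per switch. Let $V_t(j)$ be the least cost of rounds $1,\dots,t$, with a free start and a final switch to $j$ if needed. If $y_t=+1$, then
$$V_t(+)=V_{t-1}(+),\qquad V_t(-)=\min\{V_{t-1}(-)+1,\;V_{t-1}(+)+M\},$$
and the other case is symmetric. By induction, $V_t(-)-V_t(+)=w_t$, and $V_t(-)+V_t(+)$ counts the active rounds so far. Including the move from $g$, some schedule has $L(h)+MC(h)\le N/2+M$. Thus $aL(h)+b\beta C(h)\le a(N/2+M)$.

Substituting in (1),
$$\Big(1+\frac{\theta\beta}M-a\Big)\frac N2+(1-\theta)\frac{T-N}2\le rT+O(\beta).$$
As $\beta\to\infty$, both coefficients are eventually bounded below by a positive constant, while $r\to0$. Fixing a large $\beta$ and letting $T\to\infty$ gives a contradiction. ∎

### A.6 Proof of Theorem 6

We assume $\delta\le1/16$ and prove the churn bound $P+12\delta(P+1)$. Rescaling $\delta$ then gives the theorem.

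By Theorem 3, there is $D=O(d\log^3(2T))$, with $D\ge1$, such that $\mathrm{Reg}(h^*)\le n(P+3)+DT/n$ for all $n>0$. For $n\ge T$ this follows from the trivial bound $2T$.

**A reference learner.** Run trackers with $n=1,2,4,\dots,2^{\lceil\log_2T\rceil}$ on the true labels, and combine them by exponential weights. The resulting predictions $\bar u_t$ have expected excess risk $O(\sqrt{DT(P+1)})$. If the optimal $n$ lies outside $[1,T]$, this bound is trivial.

**The learner.** Set
$$a=1+\frac1\delta,\quad J=\log_2(4T),\quad\beta^{(0)}=\frac a\delta\sqrt{DTJ},\quad\beta^{(i)}=2^{-i}\beta^{(0)},\quad n_i=\frac{\delta\beta^{(i)}}{aJ}.$$
Run Algorithm 2 in epochs $i=0,1,\dots$, keeping $f$ and $U$ throughout. Epoch $i$ uses price $\beta^{(i)}$ and a fresh tracker with parameter $n_i$. It ends as soon as the observed gap
$$G_i=\sum_{t\text{ in epoch }i}\tfrac12y_t\big(\bar u_t(x_t)-f_t(x_t)\big)$$
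reaches $2^i\beta^{(0)}=4^i\beta^{(i)}$. There are at most $J$ epochs.

Let $\pi_i$ be the probability that epoch $i$ starts, and let $S=\sum_i4^i\pi_i$. Let $X_i\ge0$ be the excess risk accumulated in epoch $i$, averaged over $U$.

**Applying Proposition 2.** Condition on the history when epoch $i$ starts, and give its tracker zero losses after the epoch ends. Its regret, multiplied by $a/\beta^{(i)}$, is at most $\delta(P+3)/J+\delta4^i$. Since $h^*$ has zero excess risk in each round and $b=1+\delta$,
$$\sum_i\frac{\mathbf E X_i}{\beta^{(i)}}+\mathbf E C(\hat h)\le(1+2\delta)P+3\delta+\delta S. \tag{10}$$

**Bounding $S$.** The reference learner cannot beat the Bayes risk. So $G_i\le X_i+M_i$, where $M_i$ is the martingale part of $G_i$ and $\mathbf E|M_i|\le\pi_i\sqrt T$. If epoch $i+1$ starts, then $4^i\beta^{(i)}\le X_i+|M_i|$. Since $\sqrt T/\beta^{(i)}\le\delta4^i$,
$$4^i\pi_{i+1}\le\mathbf E X_i/\beta^{(i)}+\delta4^i\pi_i .$$
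Sum over $i$ and use (10):
$$(S-1)/4\le(1+2\delta)P+3\delta+2\delta S .$$
Hence $S\le9(P+1)$. Now (10) gives $\mathbf E C(\hat h)\le P+12\delta(P+1)$.

**The risk.** The learner's expected excess risk is that of the reference plus $\mathbf E\sum_iG_i$. Each $G_i$ is at most $2^i\beta^{(0)}+1\le2^{i+1}\beta^{(0)}$. If $I$ is the last epoch, then
$$\mathbf E\sum_iG_i\le4\beta^{(0)}\,\mathbf E\,2^I\le4\beta^{(0)}\sqrt S\le12\beta^{(0)}\sqrt{P+1},$$
which has the stated order. ∎

### A.7 Proof of Proposition 7

We adapt the hypercube construction of Friedman & Linial (1993). Let $h_w(x)=\mathbf 1(\langle w,x\rangle>0)$, with coordinates indexed $0,\dots,d$, and let $\Gamma=\sqrt{1+4d}$.

Half of $\mu$ is uniform on the $4d$ points $2e_0\pm e_i$ and $\pm e_i-e_0$, for $i\in[d]$. The other half is a finitely supported distribution that approximates all standard Gaussian probabilities of sets $\{h_w\ne h_{w'}\}$ to within $(1/\pi-1/4)/\Gamma$. It exists by uniform convergence for VC classes. Take $g\in\mathcal H$, and fix a weight vector for each member of $\mathcal H$.

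Each phase draws a fresh uniform $\sigma\in\{\pm1\}^d$ and has $d$ stages of $\lceil8d\beta\rceil$ rounds. In stage $j$, the points $2e_0\pm e_i$ for all $i$, and the point $\sigma_je_j-e_0$, have label $1$. All other labels are fair coins. The vector $(1,\tfrac32\sigma)$ has zero excess risk throughout the phase, so the comparator needs churn at most one per phase.

Let $w$ be the learner's vector just before stage $j$. It is independent of $\sigma_j$, so $\sigma_jw_j\le0$ with probability at least $1/2$. On that event there are two cases.

- In every round of the stage, the learner errs on a point whose label is fixed to $1$. It then pays excess risk at least $\beta$.
- It deploys some $w'$ that is correct on all these points. Then $|w'_i|<2w'_0$ for all $i\ge1$ and $\sigma_jw'_j>w'_0$, so $\sigma_jw'_j/\|w'\|\ge1/\Gamma$.

In the second case, either $w=0$ or the angle between $w$ and $w'$ is at least $1/\Gamma$. Their Gaussian disagreement is then at least $1/(\pi\Gamma)$, and the churn within the stage is at least $1/(8\Gamma)$.

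The expected cost per phase is thus at least $d\beta/(16\Gamma)\ge\beta\sqrt d/36$. Over many phases, (1) gives $\beta\sqrt d/36\le b\beta+rd\lceil8d\beta\rceil$. Divide by $\beta$ and let $\beta\to\infty$. ∎

### A.8 Proof of Proposition 8

We adapt the harmonic lower bound of Borodin et al. (1992). Let $\mu$ be uniform and $\epsilon=1/(6N)$. Let $q_t(x)=\mathbf P(\hat h_t(x)=1)$, which is determined by $p_1,\dots,p_{t-1}$, and write $q_t(Z)=\sum_{x\in Z}q_t(x)$. Maintain a set $Z$, initially empty, and choose $p_t$ as follows.

- If $q_t(\mathcal X)<1-\epsilon$, all labels are $1$. If $q_t(\mathcal X)>1+\epsilon$, all labels are $0$.
- Otherwise, start a new *stage* if $q_t(Z)\le\epsilon$. Then give label $0$ to $Z$ and fair labels to all other points.

To start a stage, first check whether $|Z|=N-1$. If so, end the current *phase* and empty $Z$. Then add to $Z$ the outside point with the largest $q_t$. If $k$ points were outside, this value is at least $(1-2\epsilon)/k>\epsilon$.

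In every round, the learner's expected risk exceeds the best risk in $\mathcal H$ by at least $\epsilon/N$. In the first case of the proposition, $q_t(\mathcal X)=1$. The first rule is then never used, and the best risk in $\mathcal H$ is the Bayes risk.

From the start of a stage to the start of the next, $q$ falls on the added point by at least $(1-2\epsilon)/k-\epsilon\ge1/(2k)$. A completed phase has stages $k=N,\dots,2$, so it has expected churn at least $(H_N-1)/(2N)$.

A singleton that never enters $Z$ during a phase is best in $\mathcal H$ throughout that phase. The comparator therefore needs churn at most $2/N$ per phase, apart from its first move. With $J$ completed phases, (1) gives
$$\frac{\epsilon T}N+\frac{J\beta(H_N-1)}{2N}\le\frac{2b\beta J}N+rT+O(\beta).$$
If $b<(H_N-1)/4$, this fails for large $T$ once $r<\epsilon/N$. ∎

## B Additional Theoretical Results

### B.1 Batched Launches

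Suppose each launch comes with $k$ examples from its distribution and deploys one model. Run the learner on these examples with price $k\beta$, and deploy a uniformly random one of the resulting $k$ models. Its expected risk is their average, and skipping models cannot increase churn. Dividing (1) by $k$ gives the guarantee of Theorem 4 with overhead $\tilde O(d/(k\beta))$ per launch.

### B.2 Other Trackers

Take any online learner whose regret against a fixed $h\in\mathcal H$, over at most $n$ rounds, is bounded by $\mathcal R(n)$. Restart it every $n$ rounds. Replacing a schedule by its first model in each window costs at most $2nP(h)$, so
$$\mathrm{Reg}(h)\le2nP(h)+\lceil T/n\rceil\,\mathcal R(n).$$
If $\mathcal R(n)=o(n)$, taking $n=\lfloor\delta\beta/(2a)\rfloor$ for large $\beta$ again attains $(a,b+\delta)$, with overhead $a\mathcal R(n)/n+1/\beta$. For oracle-efficient learners with stochastic inputs and adversarial labels, see Buzaglo & Hazan (2026).

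### B.3 Changing Marginals

**Proposition 9.** *Suppose examples and risks in round $t$ use a marginal $\mu_t\le B\mu$, where $B\ge1$ is known. Suppose churn is measured under $\mu$, from which the learner can draw unlabeled inputs. For $\beta\ge2B$, Theorem 4(1) holds with its overhead multiplied by $B^2$.*

*Proof.* Put $c_t(x)=\frac{\mu_t(x)}{B\mu(x)}(\mathbf 1-p_t(x))\in[0,1]^m$ on the support of $\mu$. Then $R_t(h)=B\,\mathbf E_{x\sim\mu}\langle c_t(x),e_{h(x)}\rangle$.

Run Algorithm 1 with price $\beta/B$, after completing the tracker's initial rounds on unlabeled inputs with zero loss. In Step 5, give the tracker:

- the input $x_t$ with loss $\mathbf 1-e_{y_t}$, with probability $1/(2B)$;
- a fresh $x'\sim\mu$ with loss $-v_t(x')$, with probability $1/2$;
- zero loss otherwise.

The inputs in the first two cases have total measure $(\mu_t/B+\mu)/2\le\mu$. The tracker of Appendix A.3 ignores the input when the loss is zero. We may therefore regard its input as drawn from $\mu$, and Theorem 3 applies.

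The proof of Proposition 1 is unchanged, except that the last term of (5) now sums to $2a\,\mathrm{Reg}(h)$. Take $n=\delta\beta/(2aB)$ and multiply the resulting inequality by $B$. ∎
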